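\documentclass[10pt]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\TP}{\mathit{TP}}
\newcommand{\TPR}{\mathit{TPR}}
\newcommand{\FDR}{\mathit{FDR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Discovery Is Enough:\\ Active False-Discovery Control with Rare Positives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A screening experiment looks for a region of a very large pool that holds many true positives at a tolerable false discovery rate (FDR). If a fraction $q$ of the pool is positive, the first discovery costs about $1/q$ labels, and known guarantees for FDR control multiply this cost by the complexity of the hypothesis class. We show that for linear separators no such factor is needed. Given one random positive from the best separator, our algorithm finds a region with nearly the same FDR and true positive rate. The labels may be arbitrary, and most members of the best separator may be negative. The further labels and computation are quasi-polynomial in the dimension for the pool of all sequences of a given length, however rare the positives are. For Gaussian features they are polynomial in the dimension and $\log(1/q)$. A matching lower bound shows that, for sequences with rare positives, competing with separators of true positive rate at least $\tau$ has label complexity $\Theta(\log(1/\delta)/(\tau q))$, with universal constants. Non-adaptive designs must pay a factor of the dimension.
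\end{abstract}

\section{Introduction}
Experiments in protein design choose what to measure from a pool that is far too large to list, and the property they seek is often very rare. Motivated by the folding experiments of \cite{rocklin}, on a pool of about $10^{80}$ sequences, Jain and Jamieson \cite{jj} made two points about this regime. Classification is the wrong objective, since the best classifier may call everything negative. And repeatedly testing the favorite sequences of a fitted model is risky, since the measurements can collapse onto a small part of the good region. They proposed to maximize the true positive rate (TPR) subject to a bound on the FDR, which may be as lax as $9/10$. They gave an elimination algorithm for this problem and set computation aside.

What does the motivating problem really cost? If a fraction $q$ of the pool is positive, about $1/q$ labels are spent before the first discovery. A linear separator has many parameters, and one discovery seems to say little about them. When nine tenths of the best region is negative, in an arbitrary pattern, we cannot trace its boundary by bisection. Nor can we count on walking from one positive to the others by small mutations. It is natural to guess that the cost is at least the dimension times $1/q$. This guess is right for non-adaptive designs. We show that it is wrong for adaptive ones.

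\textbf{Contributions.} All upper bounds below hold for arbitrary labels.
\begin{enumerate}[topsep=2pt,itemsep=0pt,leftmargin=14pt]
\item We show that a single random positive from a linear separator suffices to build a sampling distribution that covers nearly all of that separator (Theorem~\ref{thm:grow}). The algorithm frees the letters of the known positive one at a time. A recombination step provably repairs the loss of diversity in each round.
\item We use this to control the FDR with near-optimal TPR. Once $O(\log(1/\delta)/\tau)$ positives are in hand, the remaining cost does not depend on $q$ for sequences, and depends only on $\log(1/q)$ for Gaussian features (Theorem~\ref{thm:fdr}). No optimization oracle is used.
\item We prove that for rare positives in a sequence pool the resulting label complexity is optimal up to a universal constant, and that non-adaptive designs lose a factor of the dimension (Theorem~\ref{thm:lower}).
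\end{enumerate}

\subsection{Pool Based FDR Control with Rare Positives}
A pool is a set of items with a probability measure $\mu$. We study two pools, and in both $\Pi$ is the class of \emph{linear separators}.
\begin{itemize}[topsep=2pt,itemsep=0pt,leftmargin=14pt]
\item The \textbf{sequence pool} is $\Sigma^L$ with the uniform measure, where $L,|\Sigma|\ge2$. Separators are the sets $\{x:\sum_j w_j(x_j)\ge t\}$ with arbitrary $w_j:\Sigma\to\R$. There are $d=L|\Sigma|$ features.
\item The \textbf{Gaussian pool} is $\R^d$ with $\mu=N(0,I)$, and separators are halfspaces. It idealizes a pool so large that every feature vector is available.
\end{itemize}
The learner may request the label of any item $x$, and receives an independent $\mathrm{Ber}(\eta(x))$ variable. The function $\eta$ is unknown and arbitrary (measurable, in the Gaussian pool). Persistent labels are the special case $\eta(x)\in\{0,1\}$. Let $q=\int\eta\,d\mu>0$, and for a set $\pi$ put
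\[
\TP(\pi)=\int_\pi\eta\,d\mu,\qquad \TPR(\pi)=\frac{\TP(\pi)}{q},\qquad \FDR(\pi)=1-\frac{\TP(\pi)}{\mu(\pi)},
\]
with $\FDR(\emptyset)=0$. A \emph{random positive} is a draw from $P_+=\eta\mu/q$. We get one by labeling random items until a label equals $1$.

Fix an FDR level $\alpha\in[0,1)$, write $\beta=1-\alpha$, and fix $\tau\in(0,1]$ and $\eps\in(0,1/2]$. Call $\pi$ \emph{good} if $\FDR(\pi)\le\alpha$ and $\TPR(\pi)\ge\tau$. In both problems $\pi\in\Pi$ is a fixed, unknown, good separator, for instance the one of largest TPR.
\begin{quote}
\textbf{Problem 1: (Growing a region)} Given one random positive conditioned to lie in $\pi$, build a distribution $\rho$ that is not much smaller than $\mu(\cdot\mid\pi)$ on a $1-\eps$ fraction of $\pi$.

\textbf{Problem 2: (FDR control)} Using few labels, return a set $\widehat\pi$ with $\FDR(\widehat\pi)\le\alpha+\eps\beta$ and $\TPR(\widehat\pi)\ge(1-\eps)\TPR(\pi)$.
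\end{quote}
Problem 2 is an approximate form of the problem in \cite{jj}, and $\widehat\pi$ need not be a separator. Taking $\tau=\eps$ gives TPR within an additive $\eps$ of the best separator with FDR at most $\alpha$, with no assumption at all.

Our bounds involve the overhead
\begin{equation}\label{eq:B}
\B=\begin{cases}d^{\,C\log(d/(\beta\tau\eps))}&\text{in the sequence pool,}\\[2pt] \big(d\log(2/q_0)/(\beta\tau\eps)\big)^{C}&\text{in the Gaussian pool.}\end{cases}
\end{equation}
Here $C$ is a universal constant and $q_0$ is any known lower bound on $q$. Time is counted in operations on real numbers, including evaluating and sampling one-dimensional Gaussian laws.

\section{Related Work}
\textbf{Active FDR Control.} The algorithm of \cite{jj} applies to every finite pool and class, and its bounds involve local VC dimensions and inverse squared gaps. Experimental design gives sharper bounds for classification \cite{aced} and for constrained problems \cite{safe}. These carry a Gaussian width or $\log|\Pi|$, and the designs are optimized over the whole pool.

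\textbf{Learning Rare Halfspaces.} The closest result is due to Diakonikolas, Kane and Ma \cite{dkm}. For Gaussian halfspaces of mass $p$ they reach error $O(\mathrm{opt})+\eps$ with $\widetilde O(\min\{1/p,1/\eps\}+d\,\mathrm{polylog}(1/\eps))$ queries. They also observe that a few examples of the small class can replace the first term. So the additive form of our bound appears in their work. However, their guarantee is met by the empty set as soon as $\mathrm{opt}$ exceeds a small constant fraction of $q$, which is the regime that FDR control is meant for. Rare halfspaces under structured label noise are studied in \cite{mmv}. De, Diakonikolas and Servedio \cite{dds} learn an exponentially rare halfspace on the hypercube from polynomially many random positives, without noise. Problem 1 asks for a one-example, agnostic version of what they call a densifier.

\textbf{Computational Considerations.} Gaussian halfspaces can be learned with queries to error $\mathrm{opt}+\eps$ in time $\mathrm{poly}(d)2^{\mathrm{poly}(1/\eps)}$ \cite{dkktz}. An additive guarantee says nothing about FDR until $\eps$ is below $q$. Our fitting routine is a sampled form of the tensor-train sweep \cite{ose}, whose agnostic analysis for quantum states is in \cite[Appendix B]{bakshi}. It uses prefix queries as in \cite{km} and column sampling as in \cite{fkv}. Our last step is the boosting argument of \cite{ttv} with calibration, as in \cite{ghkrw}. We prove what we need about these two routines, but the novelty of this paper lies in Theorem~\ref{thm:grow} and its consequences.

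\textbf{Rare-Event Sampling.} Freeing one coordinate at a time is the self-reduction of \cite{jvv}. Refitting a proposal in rounds is the idea of the cross-entropy method \cite{rub}, and uniform crossover comes from genetic algorithms \cite{sys}. Our analysis of crossover is a form of reverse hypercontractivity \cite{borell,morss}. We prove it through relative entropy, as in \cite{bn}, using Marton's sequential coupling \cite{marton}.

\section{Growing a Region from One Positive}
We describe the algorithm for sequences. Gaussian vectors are treated as sequences by rounding each coordinate (Appendix~\ref{app:gauss}).

The uniform distribution on any separator $\pi$ is at most a polynomial multiple of some product distribution $\nu$ (Lemma~\ref{lem:dom}). The learner does not know $\nu$, but it is enough to cover it. Let $x$ be the known positive. In round $i$ we label only sequences that end in $x_{i+1}\cdots x_L$. A proposal from the previous round tells us where to look, and we fit a distribution $h$ to the positive prefixes found there.

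This fit alone would collapse. The positives are an arbitrary part of $\pi$, mixed with arbitrary positives outside $\pi$. So $h$ may overlap only a small part of $\nu$, and the positives of the next round may lie in a different part. We therefore replace $h$ by the law of an \emph{offspring} of two independent draws from $h$. At each position, independently, the offspring copies the letter of a random parent, and then with probability $1/L$ replaces it by a uniform letter. In the Gaussian pool the offspring is the midpoint of the parents plus $N(0,I/2)$ noise.

\begin{center}\fbox{\parbox{0.95\linewidth}{\small
\textbf{Algorithm 1: Growth by Recombination}\\[2pt]
\textbf{Input:} a positive $x$ and $\beta,\tau,\eps$. The values $K,\Gamma,\theta$ and the scales $\calM$ are set in \eqref{eq:par}.\\
Let $\rho_0$ be the point mass on the empty word.\\
\textbf{for} $i=1,\dots,L$:\\
\hspace*{1.2em}Let $\rho'$ be the law of a draw from $\rho_{i-1}$ followed by a uniform letter.\\
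\hspace*{1.2em}\textbf{for} $m\in\calM$:\\
\hspace*{2.4em}Set $Z=\Gamma Km$ and $\Omega=\{u\in\Sigma^i:\mu(u)\le Z\rho'(u)\}$.\\
\hspace*{2.4em}Apply \textsc{Fit} (Lemma~\ref{lem:fit}) with accuracy $\theta$ to $f(u)=\eta(u\,x_{i+1}\cdots x_L)\1_\Omega(u)$, obtaining $H$.\\
\hspace*{2.4em}Let $h_m$ be the distribution proportional to $H^2\mu$ (or $\mu$, if $H=0$).\\
\hspace*{1.2em}Let $\rho_i$ be the law of an offspring of two draws from $h_m$, for a uniform $m\in\calM$.\\
\textbf{Output:} $\rho=\rho_L$.}}\end{center}

\begin{theorem}\label{thm:grow}
In either pool, let $\pi$ be a good separator and let $x\sim P_+(\cdot\mid\pi)$. Algorithm 1 uses at most $\B$ labels and operations. With probability at least $3/4$ over $x$ and the run, its output satisfies
\[
\mu\Big(\Big\{z\in\pi:\ \frac{d\rho}{d\mu}(z)<\frac{1}{\B\,\mu(\pi)}\Big\}\Big)\le\eps\,\mu(\pi).
\]
Sampling from $\rho$ and evaluating its density take at most $\B$ operations.
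\end{theorem}

The proof has to prevent losses from compounding over $L$ rounds. Two facts do this. First, a loose proposal only makes the fit more expensive. The overlap of $h$ with $\nu$ is bounded below by a quantity that does not depend on the looseness. Second, if parents come from any set of non-negligible $\nu$-measure, their offspring reach almost all of $\nu$ (Lemma~\ref{lem:cross}). Each round therefore ends with the same guarantee with which it began.

\textbf{The quasi-polynomial is necessary.} Let $\Sigma=\{0,1\}$ and $k=\lceil\log_2L\rceil$. Let the only positives be a uniform $x$ and a uniform $x'$ at distance $k$ from it. The subcube they span is a good separator with $\beta=2^{1-k}$ and $\tau=1$. For $\eps=2^{-k-1}$, any method with the guarantee of Theorem~\ref{thm:grow} finds $x'$ from $x$ with constant probability in $O(2^k\B)$ labels, by sampling from $\rho$. But every other label is $0$, so this takes $\Omega(\binom Lk)$ labels. Hence $\B\ge L^{\Omega(\log L)}$, which matches \eqref{eq:B}.

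\section{FDR Control}
Algorithm 2 screens for a few positives and grows a proposal from each. The proposal defines a window $\Omega$ that contains almost all of $\pi$ and is not much larger. Inside the window, $\pi$ is no longer rare. There we learn a score $p:\Omega\to[0,1]$. Order the items of $\Omega$ by decreasing score, breaking ties lexicographically, and call the initial segments \emph{top sets}. The output is a top set whose FDR has been checked with fresh labels.

\begin{center}\fbox{\parbox{0.95\linewidth}{\small
\textbf{Algorithm 2: Active FDR Control with Rare Positives}\\[2pt]
\textbf{Input:} $\alpha,\tau,\eps,\delta$.\\
Label random items until $r=\lceil 2\log(3/\delta)/\tau\rceil$ positives are found.\\
\textbf{for} each of these positives:\\
\hspace*{1.2em}Run Algorithm 1 with accuracy $\eps\beta/100$, obtaining $\rho$. Let $G$ be its constant from \eqref{eq:cover}.\\
\hspace*{1.2em}\textbf{for} each power of two $m$ between the smallest probability of a word and $1$:\\
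\hspace*{2.4em}Set $Z=Gm$, $\Omega=\{\mu\le Z\rho\}$ and $e=\eps\beta m/100$.\\
\hspace*{2.4em}Run \textsc{Score} (Lemma~\ref{lem:score}) on $\Omega$ with accuracy $\xi=e/Z$.\\
\hspace*{2.4em}Form estimates $\widehat\mu(T)$ and $\widehat{\TP}(T)$, accurate to $\pm e$ for all top sets $T$.\\
\hspace*{2.4em}Accept $T$ if $\widehat{\TP}(T)\ge\beta m/4$ and $\widehat{\TP}(T)\ge(1-\eps/2)\beta\,\widehat\mu(T)$.\\
\textbf{Output:} the accepted set with the largest $\widehat{\TP}$, or $\emptyset$ if there is none.}}\end{center}

\begin{theorem}\label{thm:fdr}
In either pool, let $\pi$ be a good separator and $\delta\in(0,1)$. For a universal constant $c$, with probability at least $1-\delta$, Algorithm 2 returns a set with
\[
\FDR(\widehat\pi)\le\alpha+\eps(1-\alpha)\qquad\text{and}\qquad\TPR(\widehat\pi)\ge(1-\eps)\TPR(\pi)
\]
after a number of labels no more than
\[
\underbrace{c\,\frac{\log(3/\delta)}{\tau q}}_{\text{Screening}}\ +\ \underbrace{\B\log^2(3/\delta)}_{\text{Growth and scoring}} .
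\]
The second term also bounds the computation after screening and the time to decide membership in $\widehat\pi$. The FDR and cost bounds hold even if no good separator exists.
\end{theorem}

\textbf{Sample Complexity of Screening.} The first term depends on neither the dimension, the accuracy, nor $\alpha$. It vanishes if $r$ random positives are already known. In a sequence pool $1/q$ can be exponential in $L$, and then this term dominates. It cannot be improved, and it cannot be attained without adaptivity.

\begin{theorem}\label{thm:lower}
Consider the pool $\{0,1\}^L$ with $\alpha\ge1/2$. In each part, the algorithm must solve Problem 2 within $N$ labels, with probability at least $1-\delta$, whenever the positive rate is $q$ and a good separator exists.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item Let $q=\beta/(\tau2^k)$ for an integer $k$ with $6/\tau\le2^k\le2^L$. Every algorithm needs $N\ge\log(1/(2\delta))/(4\tau q)$.
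\item Let $q=\beta/2^{k+1}$ for an integer $1\le k\le L/2$, let $\delta\le1/2$, and let $\eps$ and $1/L$ be below a universal constant. Every non-adaptive algorithm needs $N=\Omega(L/q)$.
\end{enumerate}
\end{theorem}
Thus in the setting of (a), for $\delta\le1/4$ and $1/q\ge\B\log(3/\delta)$, the minimax label complexity is $\Theta(\log(1/\delta)/(\tau q))$.

\textbf{Connections to Classification.} The risk of a set is $R(\pi)=q+\mu(\pi)-2\TP(\pi)$. The empty set has risk $q$, so excess risk should be measured on that scale. Changing the last line of Algorithm 2 removes the constant factor on $\mathrm{opt}$ in \cite{dkm}, at the price of a larger overhead.

\begin{corollary}\label{cor:class}
In either pool, fix any separator $\pi$. At the cost given in Theorem~\ref{thm:fdr} for $\alpha=1/2$ and $\tau=\eps/2$, one can find a set with $R(\widehat\pi)\le R(\pi)+\eps q$ with probability at least $1-\delta$.
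\end{corollary}

\textbf{Comparison with \cite{jj}.} That algorithm identifies the optimal member of an arbitrary class exactly, on an arbitrary finite pool. Ours is approximate and relies on product structure. In exchange, it needs no gaps, it never enumerates the pool or the class, and the dimension does not multiply $1/q$. Its output is not a separator, and \cite{dkktz} gives evidence that fully polynomial algorithms cannot return one even when $q$ is constant.

\textbf{Implementation.} All steps are sampling, matrix multiplication and orthogonalization. We have not optimized the exponents in $\B$, and they are far too large for direct use. The design principle is simpler than the analysis: vary a growing part of a known positive, and propose recombinations of the fitted model's samples. We do not know whether Theorem~\ref{thm:fdr} holds for sequences with a polynomial overhead.

\appendix
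\section{Proofs}
To treat both pools together, let each item carry a \emph{word} in $\Sigma^L$. The law of the word is a product measure with full support, also written $\mu$. Its smallest atom is $\mu_{\min}=2^{-\Lambda}$. To label a word, we label a random item carrying it, and $\eta$ of a word is the mean of that label. In the sequence pool an item is its own word. Measures applied to prefixes or suffixes denote marginals, and inner products are in $L^2(\mu)$.

Split words into a prefix $u$ of length $j$ and a suffix $v$. A function $g$ then has a singular value decomposition $g(uv)=\sum_ks_ka_k(u)b_k(v)$, with orthonormal families $(a_k)$ and $(b_k)$. Let $\|g\|_*$ be the maximum over $j$ of the nuclear norm $\sum_ks_k$. For a product function, $\|g\|_*=\|g\|$.

We use three properties of a set of words $\pi$. The parameters $K_0,\kappa\ge1$ and $a,c_a\in(0,1)$ are known to the learner.
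\begin{description}[topsep=2pt,itemsep=0pt]
\item[(P1)] $\mu(\cdot\mid\pi)\le K_0\nu$ for some product distribution $\nu$ with full support.
\item[(P2)] $\|\1_\pi\|_*\le\kappa\sqrt{\mu(\pi)}$.
\item[(P3)] Let $i\le L$ and $E,F\subseteq\Sigma^i$ with $\nu(E),\nu(F)\ge a$. If $y,y'\sim\nu$ are independent prefixes of length $i$ and $z$ is their offspring, then $\P(y\in E,\ y'\in E,\ z\in F)\ge c_a$.
\end{description}
Appendices~\ref{app:sep} and~\ref{app:cross} verify these for sequences, and Appendix~\ref{app:gauss} does so for the Gaussian pool.

\subsection{Fitting inside a window}
Let $\rho$ be a distribution on $\Sigma^i$ that we can sample and evaluate, and let $Z>0$. The \emph{window} $\Omega=\{\mu\le Z\rho\}$ has $\mu(\Omega)\le Z$. A \emph{window draw} takes $x\sim\rho$ and keeps it with probability $\1_\Omega(x)\mu(x)/(Z\rho(x))$. It returns each $x\in\Omega$ with probability $\mu(x)/Z$, and otherwise returns nothing.

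A \emph{matrix product} is a function $H(x)=M_1(x_1)\cdots M_i(x_i)$, where the first factor is a row and the last is a column. Its width is the largest dimension of a factor. Pointwise products of such functions are again matrix products, by Kronecker products, and a letter is summed out by summing the corresponding factor. Hence a distribution proportional to $H^2\mu$ can be evaluated, marginalized and sampled letter by letter, in time polynomial in $L$, $|\Sigma|$ and the width. The same holds for its offspring law, because positions are recombined independently.

\begin{lemma}[\textsc{Fit}]\label{lem:fit}
Let $f:\Sigma^i\to[-1,1]$ vanish outside $\Omega$. Suppose that at any $x$ we can obtain an independent probe in $[-1,1]$ that has mean $f(x)$ and equals $0$ outside $\Omega$. For $\theta\in(0,1)$, using $\mathrm{poly}(L,|\Sigma|,1/\theta)$ probes, window draws and operations, we can compute a matrix product $H$ with the following property. There is a random orthogonal projection $P$ such that, for each fixed $g$, with probability at least $1-\theta$,
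\[
\|H-Pf\|\le\theta\sqrt Z\qquad\text{and}\qquad|\ip{f-Pf}{g}|\le\theta\sqrt Z\,\|g\|_* .
\]
\end{lemma}
\begin{proof}
Let $N=\lceil8L^2/\theta^4\rceil$. We build spaces $V_j$ of functions on $\Sigma^j$, starting from $V_0=\R$. Given $V_{j-1}$, let $W=V_{j-1}\otimes\R^\Sigma$, with orthonormal basis $e_1,\dots,e_D$ and projection $P_W$.

\emph{Estimating a column.} For a suffix $v$ write $f_v(u)=f(uv)$ and $\omega(v)=\mu\{u:uv\in\Omega\}$. Draw $u\sim e_k^2\mu$ and divide a probe at $uv$ by $e_k(u)$. The result has mean $\ip{f_v}{e_k}$ and second moment at most $\omega(v)$. Averaging $D$ copies for each $k$ gives a vector $z_v\in W$ with
\[
\E z_v=P_Wf_v,\qquad \E\|z_v-P_Wf_v\|^2\le\omega(v),\qquad \E\|z_v\|^2\le2\omega(v).
\]
The last bound uses $\|f_v\|^2\le\omega(v)$.

\emph{The sweep.} If $j<i$, make $N$ window draws, form $z_v$ for the suffix $v$ of each word returned, and let $V_j$ be the span of these vectors. If $j=i$, put $V_i=W$ and $P=P_W$, and let $H$ be the average of $N$ independent copies of $z_v$ for the empty suffix. Then $\E\|H-Pf\|^2\le Z/N$. Always $D\le|\Sigma|N$. Orthogonalizing coefficient vectors keeps all basis functions in matrix product form, so the cost is polynomial.

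\emph{One cut.} Fix $j<i$, condition on $W$, and let $b$ be a unit-norm function of the suffix. Put $f_b=\sum_v\mu(v)b(v)f_v$. A window draw has suffix $v$ with probability $\mu(v)\omega(v)/Z$. Consider the vector $Zb(v)z_v/\omega(v)$, taken to be $0$ when the draw returns nothing. Its mean is $P_Wf_b$, and its second moment is at most $2Z\sum_v\mu(v)b(v)^2=2Z$. The average of its $N$ copies lies in $V_j$. Therefore
\begin{equation}\label{eq:cut}
\E\|(P_W-P_{V_j})f_b\|\le\sqrt{2Z/N}.
\end{equation}

\emph{Summing over cuts.} Let $P_j=P_{V_j}\otimes I$ act on functions on $\Sigma^i$. Then $P_0=I$ and $P_{i-1}=P$, and at step $j$ we have $P_{j-1}=P_W\otimes I$. Using the singular value decomposition of $g$ at cut $j$,
\[
\ip{(P_{j-1}-P_j)f}{g}=\sum_ks_k\ip{(P_W-P_{V_j})f_{b_k}}{a_k}.
\]
Summing over $j<i$ and applying \eqref{eq:cut} gives $\E|\ip{f-Pf}{g}|\le L\sqrt{2Z/N}\,\|g\|_*\le\frac12\theta^2\sqrt Z\|g\|_*$. By Markov's inequality each of the two claims fails with probability at most $\theta/2$.
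\end{proof}

\subsection{Two properties of linear separators}\label{app:sep}
\begin{lemma}\label{lem:dom}
Every nonempty separator in the sequence pool satisfies (P1) with $K_0=256Ld$, for a product distribution $\nu$ that gives every letter at every position probability at least $1/d$.
\end{lemma}
\begin{proof}
Write $\pi=\{w(x)\ge t\}$ with $w(x)=\sum_jw_j(x_j)$, normalized so that $\max_\sigma w_j(\sigma)=0$ for each $j$. Let $\nu_\lambda(x)=e^{\lambda w(x)}/Z_\lambda$, which is a product distribution. We claim that $\mu(\cdot\mid\pi)\le64Ld\,\nu_\lambda$ for some $\lambda\ge0$. If $\mu(\pi)\ge1/2$, take $\lambda=0$. Otherwise choose $\lambda$ with $\nu_\lambda(\pi)=1/2$. This is possible by continuity, since $\pi$ contains all maximizers of $w$.

Call the letter $\sigma$ rare at position $j$ if $e^{\lambda w_j(\sigma)}<1/(4d)$. Each rare letter has probability below $1/(4d)$, so a draw from $\nu_\lambda$ contains one with probability at most $1/4$. Take independent $y,y'\sim\nu_\lambda$. With probability at least $1/16$, neither has a rare letter, $y\in\pi$, and $y'\notin\pi$. Change $y$ into $y'$ one position at a time. On this event some step leaves $\pi$, and each step changes $e^{\lambda w}$ by a factor of at most $4d$. So one of the first $L$ words on the path lies in
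\[
\pi^\circ=\{x\in\pi:\ e^{\lambda w(x)}\le4d\,e^{\lambda t}\}.
\]
Every word on the path has law $\nu_\lambda$. Hence, for all $x\in\pi$,
\[
\frac1{16L}\le\nu_\lambda(\pi^\circ)\le|\pi|\,\frac{4d\,e^{\lambda t}}{Z_\lambda}\le4d\,|\pi|\,\nu_\lambda(x),
\]
which is the claim. Finally, mix each marginal of $\nu_\lambda$ with weight $1/L$ of the uniform law. The resulting product $\nu$ is at least $(1-1/L)^L\nu_\lambda\ge\nu_\lambda/4$.
\end{proof}

\begin{lemma}\label{lem:nuc}
Suppose that at every cut the sets $N(u)=\{v:uv\in\pi\}$ are nested, as they are for a separator. Then (P2) holds with $\kappa=2(\Lambda+1)^2$.
\end{lemma}
\begin{proof}
Fix a cut. Group the prefixes having $N(u)\ne\emptyset$ by the integer $k$ with $2^{-k-1}<\mu(N(u))\le2^{-k}$. There are at most $\Lambda+1$ groups. Group $k$ has measure at most $2^{k+1}\mu(\pi)$, and all its sets $N(u)$ lie in one set of measure at most $2^{-k}$.

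Number the suffixes from $0$ so that $N(u)=\{v:v<n(u)\}$. These integers have at most $\Lambda+1$ bits. We have $v<n(u)$ exactly when, at the highest bit where they differ, $n(u)$ has a $1$ and $v$ has a $0$. Fix a group and this bit. The corresponding pairs form rectangles $U_l\times U'_l$, indexed by the common higher bits, with the $U_l$ disjoint and the $U'_l$ disjoint. By Cauchy--Schwarz their union has nuclear norm at most $\sum_l\sqrt{\mu(U_l)\mu(U'_l)}\le\sqrt{2\mu(\pi)}$. Now sum over groups and bits.
\end{proof}

\subsection{Recombination restores coverage}\label{app:cross}
\begin{lemma}\label{lem:cross}
In the sequence pool, let $\nu$ be a product distribution with all letter probabilities at least $1/d$. Then (P3) holds for every $a\in(0,1)$ with $c_a=e^{-2}a^{3C_1\log d}$, where $C_1$ is a universal constant.
\end{lemma}
\begin{proof}
\textbf{Step 1: One position.} In this step $\nu$ is a single marginal. Let $Q$ be the joint law of the letters $(y,y',z)$, so that $Q\ge d^{-3}$ everywhere. We show that any distributions $p_1,p_2,p_3$ on $\Sigma$ have a coupling $J$ with
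\begin{equation}\label{eq:one}
\KL(J\|Q)\le\frac2L+C_1k\log d,\qquad\text{where }k=\sum_{l=1}^3\KL(p_l\|\nu).
\end{equation}
Every coupling has $\KL(J\|Q)\le3\log d$, so we may assume that $k$ is below a small universal constant. We will use the inequality $\sum_\sigma(\sqrt{p_l(\sigma)}-\sqrt{\nu(\sigma)})^2\le\KL(p_l\|\nu)$.

Let $A$ be the set of letters at which $|\sqrt{p_l/\nu}-1|\le10^{-3}$ for all three $l$. Then $\nu(A^c)\le10^6k$ and $p_l(A^c)\le2\nu(A^c)+2k$. So the largest of these four numbers, call it $\zeta$, is $O(k)$. We may assume $\zeta\le10^{-3}$.

Put $\bar\nu=\nu(\cdot\mid A)$ and write $p_l(\cdot\mid A)=(1+\phi_l)\bar\nu$. Each $\phi_l$ has mean zero under $\bar\nu$, and $|\phi_l|\le1/100$. Moreover
\[
\E_{\bar\nu}\phi_l^2=\Big(\frac{\nu(A)}{p_l(A)}\Big)^2\mathrm{Var}_{\bar\nu}\Big(\frac{p_l}{\nu}\Big)\le2\,\E_{\bar\nu}\Big(\frac{p_l}{\nu}-1\Big)^2=O(k),
\]
because $|p_l/\nu-1|\le3|\sqrt{p_l/\nu}-1|$ on $A$.

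Let $\bar Q$ be the law of $(y,y',z)$ when $y,y'\sim\bar\nu$ are independent and $z$ copies a random parent, with no mutation. Then $Q\ge(1-1/L)\nu(A)^2\bar Q$. Define
\[
\psi_3=2\phi_3-\phi_1-\phi_2,\qquad\psi_1=\phi_1-\psi_3/2,\qquad\psi_2=\phi_2-\psi_3/2,
\]
\[
\bar J(y,y',z)=\bar Q(y,y',z)\big(1+\psi_1(y)+\psi_2(y')+\psi_3(z)\big).
\]
The last factor is at least $9/10$ and has mean $1$, so $\bar J$ is a distribution. Relative to $\bar\nu$, its three marginals have densities
\[
1+\psi_1+\psi_3/2,\qquad1+\psi_2+\psi_3/2,\qquad1+\psi_3+(\psi_1+\psi_2)/2.
\]
These equal $1+\phi_1$, $1+\phi_2$ and $1+\phi_3$. Also $\KL(\bar J\|\bar Q)\le\chi^2(\bar J\|\bar Q)=O(k)$. It follows that $\KL(\bar J\|Q)\le2/L+O(k)$.

Since $p_l(A)\ge1-\zeta$, we can write $p_l=(1-\zeta)p_l(\cdot\mid A)+\zeta r_l$ for distributions $r_l$. Then
\[
J=(1-\zeta)\bar J+\zeta\,r_1\otimes r_2\otimes r_3
\]
couples $p_1,p_2,p_3$. By convexity, $\KL(J\|Q)\le2/L+O(k)+3\zeta\log d$. This proves \eqref{eq:one}.

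\textbf{Step 2: All positions.} Now let $Q$ be the law of the three words. It is a product over positions. Put $P^1=P^2=\nu(\cdot\mid E)$ and $P^3=\nu(\cdot\mid F)$. Generate three words one position at a time. At each position let $p_l$ be the law of the next letter under $P^l$, given the past of the $l$th word, and use the coupling of Step 1. Under the resulting law $J$, the $l$th word has law $P^l$. The chain rule, applied to both sides of \eqref{eq:one}, gives
\[
\KL(J\|Q)\le2+C_1\log d\sum_{l=1}^3\KL(P^l\|\nu)\le2+3C_1\log d\,\log(1/a).
\]
Since $J$ is supported on $E\times E\times F$, the left side is at least $-\log Q(E\times E\times F)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grow}}\label{app:grow}
Let $\pi$ be a good set of words satisfying (P1) and (P3). The parameters of Algorithm 1 are
\begin{equation}\label{eq:par}
K=\frac{100LK_0}{\beta\tau},\quad a=\min\Big\{\frac{\eps}{K_0},\frac1{256K^6}\Big\},\quad\Gamma=\frac{|\Sigma||\calM|}{a^2c_a},\quad\theta=\frac1{12K^3\sqrt\Gamma},
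\end{equation}
where $\calM$ is the set of powers of two in $[\mu_{\min}/K,\,2K^2]$. Put $G=\Gamma K_0$. We show that with probability at least $0.95$,
\begin{equation}\label{eq:cover}
\mu\big(\{z\in\pi:\ \mu(z)>G\mu(\pi)\rho_L(z)\}\big)\le\eps\mu(\pi).
\end{equation}

\textbf{Step 1: The known positive is typical.} Its law is $D=\eta\mu\1_\pi/\TP(\pi)$, and $D\le(K_0/\beta)\nu$. Define
\[
S=\Big\{z:\ \eta(z)\ge\frac1K,\quad\frac1K\le\frac{q\,\nu(z)}{\mu(z)}\le K\Big\}.
\]
On $\pi$ we have $q\nu/\mu\ge q/(K_0\mu(\pi))\ge\beta/K_0\ge1/K$. The other two conditions rarely fail:
\[
D(\eta<1/K)\le\frac{\mu(\pi)}{K\,\TP(\pi)}\le\frac1{K\beta},\qquad D(q\nu/\mu>K)\le\frac{q}{K\,\TP(\pi)}\le\frac1{K\tau}.
\]
The second bound is Markov's inequality under $\mu$. So $D(S)\ge0.98$.

Write $v_i=x_{i+1}\cdots x_L$ and $S_i=\{u\in\Sigma^i:uv_i\in S\}$. If $x$ had the product law $\nu$, each of the events $\{x\in S,\ \nu(S_i)<1/K\}$ and $\{P_+(v_i)>K\nu(v_i)\}$ would have probability at most $1/K$. Under $D$, their union over $i$ therefore has probability at most $2LK_0/(\beta K)\le0.02$. Hence with probability at least $0.96$,
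\begin{equation}\label{eq:typ}
\nu(S_i)\ge1/K\quad\text{and}\quad P_+(v_i)\le K\nu(v_i)\qquad\text{for }i=1,\dots,L.
\end{equation}

Fix such an $x$ and put $m_i=q\nu(v_i)/\mu(v_i)$. The definition of $S$ and \eqref{eq:typ} give
\begin{equation}\label{eq:mi}
\frac1K\le\frac{m_i\nu(u)}{\mu(u)}\le K\ \text{ for }u\in S_i,\qquad\quad\sum_u\mu(u)\eta(uv_i)=\frac{qP_+(v_i)}{\mu(v_i)}\le Km_i.
\end{equation}
The first pair of bounds, together with $\nu(S_i)\ge1/K$, implies $\mu_{\min}/K\le m_i\le K^2$. So $\calM$ contains a value in $[m_i,2m_i]$.

We now prove by induction that
\begin{equation}\label{eq:inv}
\nu\big(\{u\in\Sigma^i:\ \rho_i(u)<|\Sigma|\,\nu(u)/\Gamma\}\big)\le a.
\end{equation}
This is trivial for $i=0$. Assume it for $i-1$. Then in round $i$ we have $\rho'\ge\nu/\Gamma$ outside a set of $\nu$-measure at most $a$.

\textbf{Step 2: The fit overlaps $\nu$.} Consider the pass with $m\in[m_i,2m_i]$. If $u\in S_i$ and $\rho'(u)\ge\nu(u)/\Gamma$, then $\mu(u)\le Km_i\nu(u)\le Z\rho'(u)$, so $u\in\Omega$. Thus $\nu(S_i\cap\Omega)\ge1/K-a\ge1/(2K)$.

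Let $g=\sqrt{\nu/\mu}$ on $\Sigma^i$. It is a product function with $\|g\|=\|g\|_*=1$. By \eqref{eq:mi}, $\|f\|\le\sqrt{Km_i}$ and
\[
\ip fg\ \ge\sum_{u\in S_i\cap\Omega}\nu(u)\,\frac{\eta(uv_i)}{g(u)}\ \ge\ \frac1{2K}\cdot\frac1K\cdot\sqrt{\frac{m_i}{K}}\ =\ \frac{\sqrt{m_i}}{2K^{5/2}}.
\]
Since $Z\le2\Gamma Km_i$, the choice of $\theta$ gives $\theta\sqrt Z\le\ip fg/4$. By Lemma~\ref{lem:fit}, except with probability $\theta$,
\[
\ip Hg\ge\ip fg/2\qquad\text{and}\qquad\|H\|\le\|f\|+\ip fg/4\le2\|f\|.
\]
Consequently
\[
\sum_u\sqrt{h_m(u)\nu(u)}=\frac{\ip{|H|}{g}}{\|H\|}\ge\frac1{8K^3}.
\]
This bound does not involve $\Gamma$, which is why losses do not accumulate.

Let $E=\{h_m\ge\nu/(256K^6)\}$. Words outside $E$ contribute at most $1/(16K^3)$ to the last sum. By Cauchy--Schwarz, words in $E$ contribute at most $\sqrt{\nu(E)}$. So $\nu(E)\ge1/(256K^6)\ge a$, and $h_m\ge a\nu$ on $E$.

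\textbf{Step 3: The offspring cover $\nu$.} Let $\widetilde h$ be the offspring law of $h_m$, and let $F=\{\widetilde h<a^2c_a\nu\}$. Then $\widetilde h(F)<a^2c_a$. If $\nu(F)\ge a$, then (P3) and the bound $h_m\ge a\nu$ on $E$ would give $\widetilde h(F)\ge a^2c_a$. So $\nu(F)<a$. Outside $F$ we have $\rho_i\ge\widetilde h/|\calM|\ge|\Sigma|\nu/\Gamma$. This proves \eqref{eq:inv}.

\textbf{Summarizing.} The $L$ relevant calls to \textsc{Fit} fail with total probability at most $L\theta\le0.01$. So with probability at least $0.95$, we have $\rho_L\ge\nu/\Gamma$ outside a set of $\nu$-measure at most $\eps/K_0$. By (P1) this implies \eqref{eq:cover}. Each $\rho_i$ is stored explicitly and does not refer to earlier rounds, so the total cost is polynomial in $L,|\Sigma|,K$ and $\Gamma$.

In the sequence pool, Lemmas~\ref{lem:dom} and~\ref{lem:cross} supply (P1) and (P3), and $|\calM|=O(L\log|\Sigma|+\log K)$. Hence $\log\Gamma=O(\log d\cdot\log(d/(\beta\tau\eps)))$. This proves the theorem for sequences. \qed

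\section{Proof of Theorem~\ref{thm:fdr}}\label{app:fdr}
Make a window draw, take a random item $x$ with that word, and obtain its label $Y$. For a bounded function $\varphi$, the variable $ZY\varphi(x)$ has mean $\int_\Omega\eta\varphi\,d\mu$, where an empty draw counts as $0$. Omitting $Y$ estimates $\int_\Omega\varphi\,d\mu$.

The top sets of a fixed score form a chain. By uniform convergence for thresholds, $O(\xi^{-2}\log(2/\delta'))$ draws therefore estimate $\mu(T)$, $\TP(T)$ and $\int_T(\eta-p)\,d\mu$ to within $\xi Z$, for all top sets at once, with probability at least $1-\delta'$. Every top set has the same estimates as the empty set or a top set ending at a sampled item, so only those need to be listed.

\begin{lemma}[\textsc{Score}]\label{lem:score}
Given a window and $\xi\in(0,1)$, we can compute a score $p:\Omega\to[0,1]$ with $\mathrm{poly}(L,|\Sigma|,\kappa,1/\xi)$ labels, operations and calls to $\rho$. For each fixed set of words $\pi$ with (P2) and $\mu(\pi)\le Z$, with probability at least $0.9$ there is a top set $T^*$ with
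\[
\mu(T^*)=\mu(\pi\cap\Omega)\qquad\text{and}\qquad\TP(T^*)\ge\TP(\pi\cap\Omega)-2\xi Z.
\]
\end{lemma}
\begin{proof}
Let $s=\xi^4/1024$, $n=\lfloor4/s^2\rfloor+1$ and $\theta=\min\{\xi/(2\kappa),\,\xi^2/8,\,1/(20n)\}$. Start from $p=0$ and repeat the following at most $n$ times.

Put $f=(\eta-p)\1_\Omega$ and apply \textsc{Fit} to it, obtaining $H$. If several items share a word, \textsc{Fit} sees the average of $f$ over that word. This changes no inner product with a function of words. Let $\varphi_0$ be $\xi^2H\1_\Omega/64$, truncated to $[-1,1]$. Estimate $\ip f\varphi$ to within $sZ/4$ for $\varphi=\varphi_0$ and for $\varphi=\pm\1_T$, over all top sets $T$, with failure probability $1/(20n)$. If every estimate is below $3sZ/4$, stop. Otherwise take a $\varphi$ with estimate at least $3sZ/4$, and replace $p$ by $p+s\varphi/2$, truncated to $[0,1]$.

The score is evaluated at an item by replaying the updates in order, so the cost is polynomial. With probability at least $0.9$ all estimates are accurate and all calls to \textsc{Fit} succeed for $g=\1_\pi$. Assume this event.

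An update has $\ip f\varphi\ge sZ/2$ and $\|\varphi\|^2\le Z$, so it lowers $\|f\|^2$ by at least $s^2Z/4$. Initially $\|f\|^2\le Z$. Hence the procedure stops within $n$ rounds. At that point $\ip f{\varphi_0}<sZ$, and $|\ip f{\1_T}|\le\xi Z$ for all top sets.

We claim that also $|\ip f{\1_\pi}|\le\xi Z$. Suppose not. Lemma~\ref{lem:fit} and (P2) then give $|\ip{Pf}{\1_\pi}|\ge\xi Z/2$, and so $\|Pf\|\ge\xi\sqrt Z/2$. Therefore
\[
\ip fH\ge\|Pf\|^2-\theta Z\ge\xi^2Z/8,\qquad\|H\|\le2\sqrt Z.
\]
Truncating $H$ at $\pm64/\xi^2$ changes $\ip fH$ by at most $\xi^2\|H\|^2/64\le\xi^2Z/16$. So $\ip f{\varphi_0}\ge(\xi^2/64)(\xi^2Z/16)=sZ$, a contradiction.

Finally, some top set $T^*$ has measure exactly $\mu(\pi\cap\Omega)$. This holds for sequences because all items have the same mass, and in the Gaussian pool because ties are broken by a continuous coordinate. Among subsets of $\Omega$ of that measure, $T^*$ maximizes the integral of $p$. Thus
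\[
\TP(T^*)\ge\int_{T^*}p\,d\mu-\xi Z\ge\int_{\pi\cap\Omega}p\,d\mu-\xi Z\ge\TP(\pi\cap\Omega)-2\xi Z.\qedhere
\]
\end{proof}

We now prove the theorem for a good set of words $\pi$ with (P1)--(P3). By Lemmas~\ref{lem:dom}--\ref{lem:cross}, this includes every good separator in the sequence pool. Take enough samples that all estimates $\widehat\mu,\widehat{\TP}$ in Algorithm 2 are accurate, except with total probability $\delta/3$. We assume that they are.

\textbf{Step 1: FDR control.} An accepted set has $e\le\eps\widehat{\TP}(T)/25$. Hence
\begin{equation}\label{eq:acc}
\TP(T)\ge\Big(1-\frac\eps{25}\Big)\widehat{\TP}(T),\qquad\beta\mu(T)\le\beta\widehat\mu(T)+e\le\frac{1+\eps/25}{1-\eps/2}\,\widehat{\TP}(T).
\end{equation}
These give $\TP(T)\ge(1-\eps)\beta\mu(T)$, which is the FDR bound. This step did not use $\pi$.

\textbf{Step 2: TPR.} Each screened positive lies in $\pi$ with probability at least $\tau$. Given that it does, \eqref{eq:cover} holds with accuracy $\eps\beta/100$, with probability at least $0.95$. In that case consider the scale $m\in[\mu(\pi),2\mu(\pi))$. Its window satisfies $\mu(\pi\setminus\Omega)\le e$. With probability at least $0.9$, Lemma~\ref{lem:score} then provides a top set $T^*$ with
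\begin{equation}\label{eq:star}
\mu(T^*)\le\mu(\pi),\qquad\TP(T^*)\ge\TP(\pi)-3e.
\end{equation}
The $r$ attempts are independent, so all of them fail with probability at most $(1-\tau/2)^r\le\delta/3$.

Since $\TP(\pi)\ge\beta m/2$, we have $e\le\eps\TP(\pi)/50$. Thus
\[
\widehat{\TP}(T^*)\ge(1-0.08\eps)\TP(\pi)\ge\beta m/4,\qquad\beta\widehat\mu(T^*)\le(1+0.02\eps)\TP(\pi).
\]
So a set with the estimates of $T^*$ is accepted. By \eqref{eq:acc}, the output has
\[
\TP(\widehat\pi)\ge(1-0.04\eps)(1-0.08\eps)\TP(\pi)\ge(1-\eps)\TP(\pi).
\]

\textbf{Step 3: Cost.} By a Chernoff bound, $\lceil4r/q\rceil$ random labels contain at least $r$ positives, except with probability $e^{-r}\le\delta/3$. After screening there are $r$ runs of Algorithm 1 and at most $r(\Lambda+1)$ windows. Each window has $\xi=\eps\beta/(100G)$, and its estimates need $O(\xi^{-2}\log(6r(\Lambda+1)/\delta))$ draws. All of this costs at most $\B\log^2(3/\delta)$ labels for a suitable $C$ in \eqref{eq:B}.

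For the same bound on computation, we list fewer top sets. Keep only those ending at every $\lceil\xi N/4\rceil$th of the sampled items, and at the last, where $N$ is the number of draws. Take the raw estimates accurate to $e/2$, and give each top set the estimates of the largest listed set inside it. These are accurate to $e$, and the listed sets can be found by linear-time selection in $O(N/\xi)$ comparisons. \qed

\paragraph{Proof of Corollary~\ref{cor:class}.} Call $2\TP(T)-\mu(T)=q-R(T)$ the gain of $T$. Among the accepted sets and $\emptyset$, return one with the largest estimated gain. An accepted set has $e\le\eps(q+e)/25$, so $e\le\eps q/24$, and its gain is estimated to within $\eps q/8$. The output therefore has gain at least $-\eps q/8$. This suffices if $\pi$ has gain at most $\eps q/2$.

Otherwise $\pi$ is good for $\alpha=1/2$ and $\tau=\eps/2$, because its gain is positive and at most $\TP(\pi)$. By \eqref{eq:star}, some accepted set has estimated gain at least the gain of $\pi$ minus $9e$. So $R(\widehat\pi)\le R(\pi)+\eps q/2$. \qed

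\section{Gaussian pools}\label{app:gauss}
Let $\pi=\{x:w^\top x\ge t\}$ be good, with $\|w\|_2=1$. Put $t_+=\max\{t,0\}$ and $t_0=\sqrt{2\log(1/(\tau q_0))}$. Since $\tau q\le\mu(\pi)\le e^{-t_+^2/2}$, we have $t_+\le t_0$.

\textbf{Domination.} Let $\nu=N(t_+w,I)$. On $\pi$ we have $d\nu/d\mu\ge e^{t_+^2/2}$. The Mills ratio bound gives $\mu(\pi)\ge e^{-t_+^2/2}/(\sqrt{2\pi}(1+t_+))$. Hence
\begin{equation}\label{eq:gdom}
\mu(\cdot\mid\pi)\le3(1+t_0)\,\nu.
\end{equation}

\textbf{Words.} Take $L=d$. The letters are the intervals of length $\Delta$ that partition $[-b,b]$, where $b>t_0$, together with the two remaining half-lines. The word of an item is the cell containing it. A distribution on words is extended to items by drawing from $\mu$ within the cell. The offspring of two words is the cell of $(\bar y+\bar y')/2+g/\sqrt2$, where $\bar y,\bar y'$ are fixed representatives of their cells and $g\sim N(0,I)$.

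We run the algorithms with $K_0=6(1+t_0)$, and with $(\beta,\tau,\eps)$ replaced by $((1-\eps/3)\beta,\ \tau/2,\ \eps/3)$. These choices determine the value $a$ in \eqref{eq:par} without reference to the cells. We then choose $\Delta$ and $b$ so that
\[
\chi:=\Delta\sqrt d+4d\,e^{-(b-t_0)^2/2}\le\min\Big\{\frac{a^{12}}2,\ \frac{\eps\beta}{9(1+t_0)}\Big\}.
\]
This is possible with $|\Sigma|$ and $\Lambda=O(d(1+b^2+\log(1/\Delta)))$ polynomial in $d$, $1+t_0$ and $1/(\beta\tau\eps)$.

\textbf{Properties (P1) and (P2).} Let $\widetilde\pi$ be the union of the cells contained in $\pi$. A point of $\pi\setminus\widetilde\pi$ either has a coordinate outside $[-b,b]$ or satisfies $t\le w^\top x\le t+\Delta\sqrt d$. Such points have $\nu$-measure at most $\chi$. By \eqref{eq:gdom},
\begin{equation}\label{eq:round}
\mu(\pi\setminus\widetilde\pi)\le\eps\beta\mu(\pi)/3\le\eps\,\TP(\pi)/3.
\end{equation}
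So $\widetilde\pi$ is good for the modified parameters, and it satisfies (P1) with the law of the word under $\nu$. A cell lies in $\pi$ exactly when $\sum_j\inf w_jx_j\ge t$, where the $j$th infimum is over its $j$th interval. So Lemma~\ref{lem:nuc} gives (P2).

\textbf{Property (P3).} We use Borell's reverse hypercontractive inequality \cite{borell}, in its two-function form (see \cite{morss}). Let $U,V$ be jointly Gaussian standard vectors with $\E[UV^\top]=\varrho I$, and let $0<s<1$ and $0\le\varrho\le1-s$. Then for all $\phi,\psi\ge0$,
\[
\E[\phi(U)\psi(V)]\ge\big(\E\,\phi(U)^s\big)^{1/s}\big(\E\,\psi(V)^s\big)^{1/s}.
\]
Let $m\in\R^i$ consist of the first $i$ coordinates of $t_+w$, and view $E,F$ as unions of cells. Take independent $Y,Y'\sim N(m,I)$ and set
\[
U=(Y+Y'-2m)/\sqrt2,\qquad V=(U+g)/\sqrt2.
\]
Then $\varrho=1/\sqrt2$ and $m+V=(Y+Y')/2+g/\sqrt2$. Apply the inequality with $s=1/4$, $\phi(U)=\P(Y,Y'\in E\mid U)$ and $\psi(V)=\1_F(m+V)$. Since $\phi^{1/4}\ge\phi$, we obtain
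\[
\P(Y,Y'\in E,\ m+V\in F)\ge\nu(E)^8\nu(F)^4\ge a^{12}.
\]
The actual offspring uses the representatives of $Y$ and $Y'$. All coordinates of $Y,Y'$ lie in $[-b,b]$, except with probability $4de^{-(b-t_0)^2/2}$. When they do, the mean of the offspring moves by at most $\Delta\sqrt d$, which changes its law by at most $\Delta\sqrt d$ in total variation. So (P3) holds with $c_a=a^{12}/2\le a^{12}-\chi$.

\textbf{Conclusion.} Now $\Gamma$, $G$ and $\kappa$ are polynomial, and Appendices~\ref{app:grow} and~\ref{app:fdr} apply to $\widetilde\pi$. The bound \eqref{eq:round} transfers each result to $\pi$.
\begin{itemize}[topsep=2pt,itemsep=0pt,leftmargin=14pt]
\item For Theorem~\ref{thm:grow}, the given positive lies in $\widetilde\pi$ with probability at least $5/6$, and $0.95\cdot5/6>3/4$. The uncovered fraction of $\pi$ is at most $2\eps/3$.
\item For Theorem~\ref{thm:fdr}, both $1-\FDR$ and the TPR lose a factor of at most $(1-\eps/3)^2\ge1-\eps$.
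\item For Corollary~\ref{cor:class}, $R(\widetilde\pi)\le R(\pi)+\eps q/3$. \qed
\end{itemize}

\section{Proof of Theorem~\ref{thm:lower}}
Let $M=2^k$. The first $k$ letters split the pool into $M$ blocks, each of which is a separator. Since $\beta\le1/2$, we have $1-\beta\ge e^{-2\beta}$.

\textbf{Part (a).} Put $b=\beta(1-\tau)/(\tau(M-1))\le\beta/4$. In instance $j$, let $\eta=\beta$ on block $j$ and $\eta=b$ elsewhere. The positive rate is $q$, and block $j$ has FDR $\alpha$ and TPR $\tau$. A valid output is nonempty and has average $\eta$ at least $\beta/2$, so at least a third of it lies in block $j$. Hence any one output is valid for at most three instances.

Stop the algorithm after $N$ labels, and run it on the reference instance $\eta\equiv b$. Let $N_j$ be the number of labels it requests in block $j$. Each such label has likelihood ratio at least $1-\beta$ for instance $j$ against the reference. Let $I$ be the set of instances for which the output is invalid, so $|I|\ge M-3\ge M/2$. Averaging the failure probability over $j$ and using Jensen's inequality,
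\[
\delta\ \ge\ \E_{\mathrm{ref}}\Big[\frac1M\sum_{j\in I}e^{-2\beta N_j}\Big]\ \ge\ \frac12e^{-4\beta N/M}\ =\ \frac12e^{-4\tau qN}.
\]

\textbf{Part (b).} Let $\ell$ be the largest odd integer with $\ell\le L-k$. By a random choice, there is a code $\mathcal W\subseteq\{0,1\}^\ell$ of size $e^{\Omega(L)}$ with all pairwise distances in $[\ell/4,3\ell/4]$. For a block $j$ and $w\in\mathcal W$, let $\pi_{j,w}$ consist of the members of block $j$ whose next $\ell$ letters agree with $w$ in a majority of places. This is a separator of measure $1/(2M)$. Let $\eta=\beta\1_{\pi_{j,w}}$, so the positive rate is $q$ and $\pi_{j,w}$ is good.

A valid output differs from $\pi_{j,w}$ on measure at most $3\eps\mu(\pi_{j,w})$. For distinct codewords, the two majorities are the signs of $U+V$ and $U-V$, where $U,V$ are independent sums of between $\ell/4$ and $3\ell/4$ random signs. By the central limit theorem they disagree on a constant fraction of the block. So for small $\eps$, a valid output and $j$ determine $w$.

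Choose $j$ and $w$ uniformly. A non-adaptive design places at most $N/M$ labels in block $j$ on average, and all other labels are $0$. Each label in the block has law $\mathrm{Ber}(0)$ or $\mathrm{Ber}(\beta)$, whose divergence from $\mathrm{Ber}(\beta)$ is at most $2\beta$. Given $j$ and the design, the mutual information between $w$ and the labels is therefore at most $2\beta N/M=4qN$. Fano's inequality gives $4qN+\log2\ge\frac12\log|\mathcal W|$, and so $N=\Omega(L/q)$. \qed

\end{document}
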